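# Reconstructing the transition probabilities of a Markov process from anonymous experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micali and Zhu showed that anonymous experiments of length $O(m)$ reveal the shape of an $m$-edge ball around the starting state of a Markov process. They left open how to recover the transition probabilities. We recover them, up to a gauge transformation that cannot be observed in general. To any fixed accuracy, and for probabilities of bounded ratio, length $O(m\log m)$ and polynomial time suffice for every degree, even without reversibility. For exact recovery of reversible processes of maximum degree $d$, length $O(dm\log_d m)$ suffices. We prove a matching lower bound, so in bounded degree the optimal length is $\Theta(m\log m)$.

**Keywords:** Graph reconstruction, random walk, Markov process, separating invariants

## 1. Introduction

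How much of a system can be learned by observers who share no names for its states? Micali and Zhu [12] proved that such observers can learn the transition graph near the starting state. But a Markov process also has probabilities on its edges, and Section 1.4 of [12] leaves their reconstruction to future work.

The obstacle is symmetry. Each observable quantity is a sum over the automorphisms of the graph, of which there may be exponentially many. It is easy to learn which probabilities occur, and harder to learn how they are arranged. This paper shows how to learn the arrangement.

### 1.1. Our model

**The process.** Let $G$ be an undirected, locally finite graph. It may be finite or infinite, and may have loops. Let $P$ be any transition matrix such that $P(u,w)>0$ exactly when $\{u,w\}$ is an edge. The process starts at a vertex $v$. Random walks on weighted graphs are the reversible processes of this kind.

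**The observations.** The *anonymous experiment* of a walk is obtained by renaming its vertices $1,2,\dots$ in order of first appearance. We write $\mathcal D_\ell$ for the distribution of experiments of length $\ell$. It determines $\mathcal D_1,\dots,\mathcal D_{\ell-1}$. As in [12], a *query* returns the probability of one experiment.

**The target.** Let $B=B(v,r)$ be the subgraph induced by the vertices within distance $r$ of $v$. It has $n$ vertices and $m\ge2$ edges. Isomorphisms between balls must match their centers.

The matrix $P$ itself cannot always be identified. On $\mathbb Z$, with $v=0$ and $\alpha\in[0,1]$, put
$$\varphi(x)=\alpha2^x+(1-\alpha)2^{-x},\qquad P(x,x\pm1)=\frac{2\varphi(x\pm1)}{5\varphi(x)}.$$
A possible experiment of length $\ell\ge1$ comes from two mirror-image walks, ending at $x$ and $-x$. Its probability is $(2/5)^\ell(2^x+2^{-x})$ for every $\alpha$. Yet the first step is unbiased for $\alpha=1/2$ and has odds $4:1$ for $\alpha=1$.

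We therefore work up to *gauge transformations*, which replace $P(u,w)$ by $P(u,w)\varphi(w)/\varphi(u)$ for a positive function $\varphi$. These preserve the *round-trip probabilities*
$$R(\{u,w\})=P(u,w)P(w,u)\quad(u\ne w),\qquad R(\{u,u\})=P(u,u).$$
A reversible process with reversible measure $\pi$ satisfies $P(u,w)=\sqrt{R(\{u,w\})\,\pi(w)/\pi(u)}$ for $u\neq w$. For such a process, knowing $R$ is the same as knowing $P$ up to gauge.

### 1.2. Our results for efficient reconstruction

Theorem 1 of [12] recovers the graph $B$ with $O(n^2)$ queries of length $O(m)$. Our first theorem adds the probabilities. The algorithm is given a lower bound $p>0$ on the nonzero transition probabilities inside $B$. Let $\Delta=\ln(p_{\max}/p)$, where $p_{\max}$ is the largest of them.

**Theorem 1.** *Let $\varepsilon,\eta\in(0,1/2]$. One can compute a copy of $B$ and positive numbers $\widehat P(u,w)$ on its directed edges with either of the following guarantees. Each holds under some isomorphism between the copy and $B$.*

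*(a) All but $\eta m$ of the round-trip probabilities are correct within a factor $e^{\pm\varepsilon}$. The queries have length $O\big(m(1+\Delta)\varepsilon^{-2}\log\frac1\eta\big)$. Their expected number is $O\big(n^2+m(1+\Delta)^2\varepsilon^{-2}\eta^{-1}\log\frac1\eta\big)$.*

*(b) After one gauge transformation, every $\widehat P(u,w)$ is within a factor $e^{\pm\varepsilon}$ of $P(u,w)$. The queries have length $O\big(m(1+\Delta)\varepsilon^{-2}\log m\big)$. The algorithm is deterministic and uses $\mathrm{poly}(m,\Delta,1/\varepsilon)$ queries and real operations.*

For constant $\varepsilon,\eta,\Delta$, part (a) keeps both the length $O(m)$ and the query bound $O(n^2)$ of [12]. Neither part assumes reversibility or bounded degree.

### 1.3. Our results for exact reconstruction

The lengths in Theorem 1 grow as $\varepsilon\to0$. We next ask what length determines the probabilities exactly, however small or close together they are.

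Let $d\ge2$ bound the degrees in $B$, and let $q\le m$ be the number of distinct values of $R$ on $B$.

**Theorem 2.** *For some $\ell=O\big(dm(1+\log_dq)\big)$, the distribution $\mathcal D_\ell$ determines $B$ and $R$. That is, any process with the same $\mathcal D_\ell$ has a radius-$r$ ball that is isomorphic to $B$ by a map preserving all round-trip probabilities.*

For bounded $d$ and $q$ this is again $O(m)$. For bounded $d$ and arbitrary real weights it is $O(m\log m)$. The dependence on both $d$ and $q$ is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all integers $d\ge9$ and $N\ge q\ge d^{3d}$, there are a finite connected graph, a symmetric transition matrix on it, and two vertices $v_+,v_-$ such that:*

- *the graph has maximum degree at most $d$, and has $m$ edges with $N/d\le m\le O(N)$;*
- *$R$ takes at most $q$ values;*
- *no automorphism preserving $R$ maps $v_+$ to $v_-$;*
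- *the processes started at $v_+$ and $v_-$ have the same $\mathcal D_\ell$ for every $\ell\le c\,dm\log_dq$.*

When $r$ is at least the diameter, both balls are the whole graph. Thus Theorem 2 is tight in this range of parameters. In particular, for every fixed $d\ge9$ the optimal length for exact reconstruction is $\Theta(m\log m)$.

### 1.4. Consequences and limits

The gauge disappears in two common cases. If $P$ is known to be symmetric, then $P(u,w)=\sqrt{R(\{u,w\})}$ for $u\ne w$. If $B$ is the whole graph, a gauge function relating two stochastic matrices is harmonic, hence constant. In both cases Theorem 2 identifies a reversible $P$ itself among the processes of the same kind.

Taking $q=N$ and $d$ of order $\log N/\log\log N$ in Theorem 3 shows that, without a degree bound, exact reconstruction can require length $\Omega\big(m\log^2m/(\log\log m)^2\big)$.

We do not shorten the experiments used to find the unweighted graph. Theorem 2 is information-theoretic, and we do not claim that its factor $d$ is tight for very large degrees. For nonreversible processes it recovers only $R$, while Theorem 1(b) approximates the whole gauge class.

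### 1.5. Related work

**Reconstruction from walks.** The theorem of [12] has become a basis for learning on graphs with anonymous walks [8,9]. Other work estimates transition matrices when the states have global names [14], or reconstructs graphs from observed vertex colours [15]. Our observers have neither.

**Separating invariants.** Section 4 reduces exact reconstruction to separating the orbits of a permutation group by polynomials. Göbel's general degree bound [6] would give length $O(m^2)$. For $S_n$ acting on all weighted graphs, Hordan, Derksen, Petrache and Dym [7] place the separating degree between $\Omega(n^2)$ and $O(n^3)$. Like them, we average an indicator polynomial over the group. We build it by repeatedly selecting a rare outcome, in the spirit of Müller's counting argument [13]. We organize the selections along block systems, following Luks [11], and use known bounds on primitive groups [1,2,10].

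**Exponential tilting.** The search in Theorem 1 resembles mean-shift mode finding [5]. The principle that linear tilts can concentrate a measure appears in Eldan's work [4]. Here the tilts are produced by repeating edges in an experiment.

**Parity constructions.** Our hard instance transmits a sign through gadgets, as Cai, Fürer and Immerman do [3]. Its weights are Chebyshev nodes, a classical source of equal power sums. Rotating regular polygons play a similar role in [7]. Nesting these weights makes every level of a tree add to the required length.

### 1.6. Roadmap

Section 2 expresses the probability of an experiment as a sum over automorphisms. Sections 3, 4 and 5 then establish the three theorems in order.

## 2. Notation

An experiment has positive probability exactly when the graph it traces embeds in $G$ with its first vertex at $v$. This does not depend on $P$, so the following result applies to all our processes.

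**Fact 2.1** ([12, Theorem 1, Section 1.4 and footnote 3]). *The rooted graph $B$ can be reconstructed deterministically in time $O(n^2)$, by asking whether each of $O(n^2)$ experiments of length $O(m)$ has positive probability.*

We identify the reconstructed graph with $B$ through an arbitrary isomorphism. Let $\Gamma$ be the group of automorphisms of $B$ fixing $v$. We write $\|\cdot\|$ for the Euclidean norm and $\lg$ for $\log_2$.

**Circulations.** Each ordinary edge of $B$ gives two opposite *arcs*, and each loop gives one. Let $A$ be the set of arcs. A *circulation* is a vector in $\mathbb Z^A$ whose inflow equals its outflow at every vertex. Examples are the all-ones vector $\mathbf 1$ and, for an edge $e$, the indicator $c_e$ of its arcs. A circulation is *legal* if all its entries are at least $1$.

**Tours.** A legal circulation $a$ has an Euler tour from $v$ that uses each arc $z$ exactly $a_z$ times. Let $Z(a)$ be the probability of the corresponding experiment. It costs one query of length $\|a\|_1$.

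**Lemma 2.2.** $\displaystyle Z(a)=\sum_{\gamma\in\Gamma}\prod_{z\in A}P(\gamma z)^{a_z}$.

*Proof.* The walks producing this experiment correspond to the injective homomorphisms $B\to G$ that fix $v$. Such a map cannot increase the distance from $v$, so its image lies in $B$. It is injective on the finite sets of vertices and edges of $B$, hence is an automorphism. The product is the probability of the corresponding walk. ∎

## 3. Theorem 1: an efficient reconstruction

The terms of Lemma 2.2 define a distribution on $\Gamma$ that depends on $a$. We adjust $a$ until a random automorphism from this distribution gives predictable probabilities. The predictions are our output.

### 3.1. A local search

Put $\theta^\gamma_z=2+\ln(P(\gamma z)/p)\in[2,2+\Delta]$. For legal $a$, one query gives
$$f(a):=\ln Z(a)+(2-\ln p)\|a\|_1=\ln\sum_{\gamma\in\Gamma}e^{\langle a,\theta^\gamma\rangle}.$$
Let $\mu_a(\gamma)=e^{\langle a,\theta^\gamma\rangle-f(a)}$.

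Fix a parameter $T\ge8$. For an edge whose arcs carry the values $x,y$, taking $y=x$ for a loop, define the penalty
$$\frac{\min(x^2,y^2)+(x-y)^2}{2T}.$$
Let $Q(a)$ be the sum of these penalties. Then $Q$ is a minimum of quadratic forms, each lying between $\|a\|^2/(6T)$ and $3\|a\|^2/(2T)$. Let $g=g(a)$ be the gradient at $a$ of a form attaining the minimum. For every $b$,
$$Q(a+b)\le Q(a)+\langle b,g\rangle+\frac{3\|b\|^2}{2T}.\tag{3.1}$$

Set $\Psi=f-Q$. A circulation $b$ is an *improving move* at $a$ if $a+b$ is legal and $\Psi(a+b)>\Psi(a)+1$. Both algorithms start at $a=\mathbf 1$, apply improving moves, and finally output
$$\widehat P(z)=p\,e^{g_z-2}.$$
Under the isomorphism $\gamma$, the vector of logarithmic errors is $\xi^\gamma=\theta^\gamma-g$.

**Lemma 3.1.** *The following hold.*

1. *At most $S=3mT(2+\Delta)^2$ moves are made, and $\|a\|_1\le12mT(2+\Delta)$ throughout.*
2. *If $jc_e$ is not improving for some integer $1\le j\le T/8$, then $a_z\ge T/2$ on the arcs of $e$.*
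3. *If $a+b$ is legal and $b$ is not improving, then for all $t\geq0$,*
$$\Pr_{\gamma\sim\mu_a}\Big[\langle b,\xi^\gamma\rangle>1+t+\frac{3\|b\|^2}{2T}\Big]\le e^{-t}.$$

*Proof.* (1) We have $\Psi(\mathbf 1)\ge\ln|\Gamma|$. Put $H=\sqrt{2m}(2+\Delta)$, so that $\|\theta^\gamma\|\le H$. Every state reached satisfies
$$0\le\Psi(a)-\ln|\Gamma|\le H\|a\|-\frac{\|a\|^2}{6T}\le\frac32TH^2=S.$$
This bounds the number of moves. It also gives $\|a\|\le6TH$, and $\|a\|_1\le\sqrt{2m}\|a\|$.

(2) Let $x$ be the smaller value on the arcs of $e$. Adding $jc_e$ keeps $a$ legal, raises $f$ by at least $2j$, and raises $Q$ by $(2jx+j^2)/(2T)$. Hence $x/T\ge2-1/j-j/(2T)\ge1/2$.

(3) By (3.1),
$$\ln\mathbb E_{\mu_a}e^{\langle b,\xi^\gamma\rangle}=f(a+b)-f(a)-\langle b,g\rangle\le1+\frac{3\|b\|^2}{2T}.$$
Apply Markov's inequality. ∎

### 3.2. Round trips: proof of part (a)

Let $t=\ln(4/\eta)$, $j=\lceil2(1+t)/\varepsilon\rceil$ and $T=8j/\varepsilon$. Call an edge $e$ *unsettled* if $jc_e$ or $-jc_e$ is improving, and *settled* otherwise. Repeat these two steps.

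1. With probability $1/m$, examine every edge, and stop if at most $\eta m/2$ are unsettled.
2. Pick a uniformly random edge. If it is unsettled, apply an improving move for it.

An iteration uses $O(1)$ queries in expectation. If it starts with more than $\eta m/2$ unsettled edges, it makes a move with probability at least $\eta/2$. Otherwise it stops with probability $1/m$. The expected number of iterations is therefore at most $2S/\eta+m$. Together with Fact 2.1 and Lemma 3.1(1), this gives the stated resource bounds.

At termination, let $e$ be settled. By Lemma 3.1(2), both $a\pm jc_e$ are legal. By Lemma 3.1(3), with $\mu_a$-probability at least $1-\eta/2$,
$$|\langle c_e,\xi^\gamma\rangle|\le\frac{1+t}{j}+\frac{3j}{T}\le\varepsilon.$$
The left side is the logarithmic error in the round-trip probability of $e$. Counting the unsettled edges as failures, the expected number of failures is at most $\eta m$. Some $\gamma$ therefore has at most that many. ∎

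### 3.3. All transition probabilities: proof of part (b)

To recover the gauge class we must control the error around every directed cycle. We do this with polynomially many moves.

For each ordered pair of vertices, fix a shortest path in $B$ and let $[x,y]\in\mathbb Z^A$ be its indicator, with $[x,x]=0$. Define the circulation
$$\tau(x,y,w)=[x,y]+[y,w]-[x,w].$$
Let $\mathcal C$ consist of the vectors $c_e$ and the nonzero vectors $\tau(x,y,w)$. Their entries have absolute value at most $2$. Put
$$\delta=\frac{\varepsilon}{80},\qquad \Lambda=1+\ln\big(4(m+n^3)\big),\qquad T=\frac{\Lambda}{\delta^2},\qquad j_c=\Big\lceil\frac{\Lambda}{\delta\|c\|}\Big\rceil\le\frac T8 .$$
Apply improving moves $\pm j_cc$, with $c\in\mathcal C$, until none remains. Trying a move adds $O(nT)$ to the length of a query. Lemma 3.1(1) thus gives the stated length and running time.

At termination all entries of $a$ are at least $T/2$, by Lemma 3.1(2). So every $a\pm j_cc$ is legal. Apply Lemma 3.1(3) with $t=\Lambda-1$ and take a union bound over the $2|\mathcal C|$ moves. We obtain one $\gamma$ such that $\xi=\xi^\gamma$ satisfies
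$$|\langle c,\xi\rangle|\le\frac{\Lambda}{j_c}+\frac{3j_c\|c\|^2}{2T}\le\frac52\delta\|c\|+\frac{3\delta^2\|c\|^2}{2\Lambda}\qquad(c\in\mathcal C).\tag{3.2}$$

**Claim 3.2.** *The sum of $\xi$ around any simple directed cycle of length $L$ has absolute value at most $\varepsilon L/3$.*

*Proof.* For a loop this follows directly from (3.2). Otherwise write the cycle as $x_0,\dots,x_L=x_0$. Repeat the last vertex until the number of steps is $L'=2^\nu<2L$. Note that $\nu\le1+\lg n\le\Lambda$.

For each dyadic interval of indices of length at least $2$, take $\tau$ of its first, middle and last vertices. These vectors telescope to the indicator of the cycle. There are $L'/2^i$ intervals of length $2^i$. Each gives a vector with $\|\tau\|_1\le2^{i+1}$, and so $\|\tau\|^2\le2^{i+2}$. By (3.2), the absolute value of the sum is at most
$$L'\sum_{i=1}^{\nu}\Big(5\delta\,2^{-i/2}+\frac{6\delta^2}{\Lambda}\Big)\le13\delta L'\le\frac{\varepsilon L}{3}.\qquad\square$$

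Give each arc $z$ the length $\xi_z+\varepsilon/3$. By the claim there is no negative cycle, so the distance $\psi(u)$ from $v$ to $u$ is well defined. For every arc $(u,w)$ with $u\ne w$,
$$\psi(w)-\psi(u)\le\xi_{uw}+\varepsilon/3,\qquad \psi(u)-\psi(w)\le\xi_{wu}+\varepsilon/3\le\varepsilon-\xi_{uw}.$$
The last inequality is the claim for the cycle $u\to w\to u$. Hence $|\xi_{uw}-\psi(w)+\psi(u)|\le\varepsilon$, and the claim gives the same for loops. The gauge function $\varphi=e^\psi$ completes the proof. ∎

## 4. Theorem 2: an upper bound for exact reconstruction

### 4.1. Reduction to an isolation lemma

A *section* of a group is a quotient of a subgroup. Call a group *$d$-restricted* if it has no alternating section $A_j$ with $j>\max(d,4)$. This property passes to sections.

The group $\Gamma$ is $d$-restricted, by the standard argument of [11]. The pointwise stabilizers of the balls $B(v,i)$ form a normal series. Its $i$th factor embeds in the product of the symmetric groups on the neighborhoods of the vertices at distance $i$. Every nonabelian simple section of $\Gamma$ is therefore a section of $S_d$.

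**Lemma 4.1.** *Let a $d$-restricted group $\Gamma$ permute a set $E$ of $m$ coordinates. Let $\Omega_0\subset\mathbb R^E$ be a union of two orbits, with all entries in a set of size $q$. Then some polynomial of degree $O(dm(1+\log_dq))$ is nonzero at exactly one point of $\Omega_0$.*

*Proof of Theorem 2 from Lemma 4.1.* Suppose that a second process has the same $\mathcal D_\ell$. The algorithm of Fact 2.1 runs identically on both, so we may identify their balls. Let $E$ be the edge set of $B$, and let $R,R'\in\mathbb R^E$ be the two vectors of round-trip probabilities. For nonnegative integers $k_e$, Lemma 2.2 gives
$$\frac{Z(\mathbf 1+\sum_ek_ec_e)}{Z(\mathbf 1)}=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\prod_{e\in E}R(\gamma e)^{k_e}.$$
So every polynomial of degree at most $\ell/2-m$ has the same average on the orbits of $R$ and $R'$.

First apply this to $\sum_e\prod_y(x_e-y)^2$, where $y$ ranges over the values of $R$. Its degree is $2q\le2m$, and it shows that $R'$ takes no other values. Next apply it to the polynomial of Lemma 4.1 for the union of the two orbits. If the orbits were distinct, exactly one of the two averages would be zero. Hence they coincide. ∎

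### 4.2. Proof of Lemma 4.1

We use the following sharpening of the Babai–Cameron–Pálfy theorem [1].

**Fact 4.2** (Liebeck–Shalev [10]; see also [2]). *A $d$-restricted primitive permutation group of degree $k$ has a base of size $O(d)$. In particular, its order is at most $k^{O(d)}$, with an absolute implied constant.*

We construct the polynomial as a product. Let $\Omega\subseteq\Omega_0$ be the set on which the current product is nonzero. It will always be nonempty. For $\beta\subseteq E$, let
$$U(\beta)=\{x_e:x\in\Omega,\ e\in\beta\}.$$
We treat the orbits $J$ of $\Gamma$ on $E$ in turn. For each, we spend degree $O(|J|\,d(1+\log_dq))$ to make every coordinate in $J$ constant on $\Omega$. This proves the lemma. If $|J|=1$, at most one linear factor is needed, so assume $|J|\ge2$.

**Blocks.** Take a maximal chain of invariant partitions of $J$, from $\mathcal B_0=\{J\}$ to the partition into singletons. Let $s_i$ be the block size of $\mathcal B_i$, and put
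$$k_i=s_{i-1}/s_i\ge2,\qquad d_i=\min(d,k_i).$$
Let $\Gamma_i$ be the group induced on the blocks of $\mathcal B_i$.

By maximality, the stabilizer of a block of $\mathcal B_{i-1}$ induces a primitive group on its $k_i$ sub-blocks. This group has order $k_i^{O(d_i)}$, by Fact 4.2 and the trivial bound $k_i!$. The kernel of $\Gamma_i\to\Gamma_{i-1}$ embeds in a product of $|J|/s_{i-1}$ such groups. Therefore
$$\lg|\Gamma_i|=O\Big(|J|\sum_{j\le i}\frac{d_j\lg k_j}{s_{j-1}}\Big).\tag{4.1}$$

**Selecting rare values.** Initially $|U(J)|\le2s_0$. At level $i=1,2,\dots$ we arrange that $|U(\beta)|<2s_i$ for every $\beta\in\mathcal B_i$. At the last level this says that each coordinate is constant.

The *profile* of $x$ at level $i$ lists the set $\{x_e:e\in\beta\}$ for each $\beta\in\mathcal B_i$. The points of $\Omega_0$ have at most $2|\Gamma_i|\le|\Gamma_i|^2$ distinct profiles.

Suppose $t=|U(\beta)|\ge2s_i$. A profile lists at most $s_i$ values for $\beta$. So some $y\in U(\beta)$ is listed for $\beta$ in at most a fraction $s_i/t$ of the profiles occurring in $\Omega$. Multiply the current product by
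$$\sum_{e\in\beta}\ \prod_{y'\in U(\beta)\setminus\{y\}}(x_e-y').$$
On $\Omega$, this factor is a nonzero constant times the number of occurrences of $y$ in $\beta$. Thus $\Omega$ stays nonempty, and the number of profiles falls by a factor of at least $t/s_i\ge2$. Repeat until no such block remains.

The factor has degree less than $t$, and the previous level guarantees $t\le\min(q,2s_{i-1})$. On $[2,2k_i]$, the function $u/\lg u$ attains its maximum at $2k_i$. Hence
$$\frac{t}{\lg(t/s_i)}\le w_i:=\min\Big(q,\frac{2s_{i-1}}{\lg k_i}\Big).$$
The total degree spent at level $i$ is therefore at most $2w_i\lg|\Gamma_i|$.

**Adding the levels.** By (4.1), the total degree for $J$ is
$$O\Big(|J|\sum_jd_j\rho_j\Big),\qquad\text{where }\ \rho_j=\frac{\lg k_j}{s_{j-1}}\sum_{i\ge j}w_i.$$

First consider the levels with $s_j\ge q$, and put $u_j=s_{j-1}/q\ge k_j$. Block sizes at least halve at each level, so $\sum_{i\ge j}w_i\le q(\lg u_j+5)$. Thus
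$$\rho_j\le\frac{\lg u_j\,(\lg u_j+5)}{u_j}.$$
Successive values $u_j\geq 2$ differ by a factor of at least $2$. These levels therefore contribute $O(d)$ to $\sum_jd_j\rho_j$.

For the other levels, the bound $\sum_{i\ge j}w_i\le2s_{j-1}/\lg k_j+4s_j$ gives $\rho_j\le6$. The first level with $s_j<q$ contributes at most $6d$. Over the later levels $\sum_j\lg k_j\le\lg q$, and $d_j\le2(d/\lg d)\lg k_j$. They contribute $O(d\log_dq)$. ∎

## 5. Theorem 3: a matching lower bound

We build a graph in which permuting the leaves of a tree either fixes or exchanges $v_+$ and $v_-$, according to a sign. The difference between the two probabilities of an experiment is then a polynomial in the leaf weights that transforms by this sign. We choose weights at which all such polynomials of low degree vanish.

### 5.1. The hard instance

Set
$$k=\lfloor(d-1)/4\rfloor\ge2,\qquad h_0=4k,\qquad h_1=\lfloor\log_kq\rfloor-2,\qquad h=\lfloor\log_kN\rfloor.$$
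Since $q\ge d^{3d}$, we have $h>h_1>h_0$ and
$$h_1-h_0\ge\tfrac12\log_dq.\tag{5.1}$$

**The tree.** Start with a complete ordered $k$-ary tree of height $h$, with root $o$ and leaves at height $0$. The subtrees rooted at height $h_1$ are called *cells*. For each node $t$ of height at least $h_0$, add two *sign vertices* $(t,+)$ and $(t,-)$. If $t$ has height exactly $h_0$, join $t$ to $(t,+)$. Put $v_\pm=(o,\pm)$.

**The gadgets.** Each node $t$ of height greater than $h_0$ has a gadget. Its *terminals* are the $2k+2$ sign vertices of $t$ and its children. A *word* is a sequence
$$\sigma=((t_1,s_1),\dots,(t_j,s_j)),\qquad 0\le j\le k,$$
of sign vertices of distinct children of $t$. It is *full* if $j=k$. A full word has sign
$$\operatorname{sgn}\sigma=\operatorname{sgn}(t_1,\dots,t_k)\,s_1\cdots s_k,$$
where the first factor is the sign of the permutation of the children.

The words form a tree under extension by one letter. At each terminal $y$, attach a fresh copy of this tree, identifying the empty word with $y$. Write $y_\sigma$ for its vertices, and call its edges *copy edges*.

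For each full word $\sigma$, add a *hub* with $k+1$ numbered edges. For $i\le k$, edge $i$ goes to $y_\sigma$, where $y$ is the $i$th letter of $\sigma$. Edge $k+1$ goes to $y_\sigma$ for $y=(t,\operatorname{sgn}\sigma)$.

**The probabilities.** Give each leaf $u$ of the original tree a parameter $x_u\in(-1,1)$, and assign the following weights.

| Edge | Weight |
|---|---|
| From a tree node above height $h_1$ to its $i$th child | $i$ |
| Tree edge at a leaf $u$ | $2k+6+x_u$ |
| Any other edge of the original tree | $k+1$ |
| From $t$ to $(t,+)$ | $k+2$ |
| Copy edge | $k+3$ |
| Edge $i$ of a hub | $k+3+i$ |

The probability of crossing an edge, in either direction, is its weight divided by $100k^2$. A loop at each vertex takes the remaining probability, which is positive. The transition matrix is symmetric, and its entries are affine in $x$.

The graph is connected and has maximum degree at most $4k+1\le d$, counting loops once. A gadget adds at most $5(k+1)(2k)^k\le k^{h_0}$ vertices, and at most that many non-loop edges. There are at most $k^{h-h_0}$ gadgets. Hence $k^h\le m=O(k^h)$, which gives $N/d\le m\le O(N)$.

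**The leaf parameters.** Let $\mathsf T_k$ be the Chebyshev polynomial, defined by $\mathsf T_k(\cos\alpha)=\cos k\alpha$. For $z\in(-1,1)$, the equation $\mathsf T_k(y)=z$ has $k$ distinct roots $y_1<\dots<y_k$ in $(-1,1)$. Define vectors of length $k^j$ by
$$x^{(0)}(z)=(z),\qquad x^{(j)}(z)=\big(x^{(j-1)}(y_1),\dots,x^{(j-1)}(y_k)\big).$$
Their entries are distinct, by induction, because $j-1$ applications of $\mathsf T_k$ send every entry of the $i$th part to $y_i$. Let $x^*$ assign $x^{(h_1)}(0)$ to the leaves of every cell.

At $x^*$, the leaf edges and the loops at their endpoints give at most $\frac52k^{h_1}$ values of $R$. All other edges give at most $100k^2+2k+4$ values. The total is at most $k^{h_1+2}\le q$.

**Lemma 5.1.** *At $x=x^*$, no automorphism preserving $R$ maps $v_+$ to $v_-$.*

*Proof.* Such an automorphism preserves the weights, and hence the original tree and its root. The weights $1,\dots,k$ force it to fix the root of every cell. Leaf weights are distinct within a cell, so it fixes the whole tree. It then fixes $(t,+)$ for every $t$ of height $h_0$.

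Let $K(y)$ be the component of the sign vertex $y$ in the graph of copy edges. These components are distinct, and the automorphism permutes them. Suppose it preserves $K(t_i,+)$ for the children $t_1,\dots,t_k$ of $t$, listed in order. Exactly one hub has its $i$th edge ending in $K(t_i,+)$ for all $i\le k$. That hub is fixed, and its last edge ends in $K(t,+)$. By induction $K(v_+)$ is preserved, and it does not contain $v_-$. ∎

### 5.2. A vanishing lemma

Let $W_j$ be the automorphism group of the complete $k$-ary tree of height $j$. For $w\in W_j$ and an internal node $t$, define $\pi_t(w)\in S_k$ as follows: $w$ sends the $i$th child of $t$ to the $\pi_t(w)(i)$th child of $wt$. Let $\chi_t(w)$ be the product of $\operatorname{sgn}\pi_u(w)$ over the nodes $u$ of height greater than $h_0$ in the subtree rooted at $t$. Write $\chi(w)$ for this product at the root.

For a polynomial $F$ in the leaf variables, set
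$$L_jF(z)=\sum_{w\in W_j}\chi(w)\,F\big(x^{(j)}(z)\circ w\big).$$

**Lemma 5.2.** *For each $j$ there is a function $V_j$ such that every $F$ satisfies $L_jF=V_jF^*$ on $(-1,1)$, where $F^*$ is a polynomial with*
$$\deg F^*\le\frac{\deg F}{k^j}-\frac{k-1}{2}\max(j-h_0,0).$$
*In particular, $L_jF=0$ if the right side is negative.*

*Proof.* For $j=0$ take $V_0=1$. For $j\ge1$ it suffices to treat a monomial $F=F_1\cdots F_k$, where $F_i$ uses the variables of the $i$th subtree. Sum first over the automorphisms within the subtrees. By induction,
$$L_jF(z)=\prod_{i=1}^kV_{j-1}(y_i)\cdot\sum_{\pi\in S_k}\epsilon(\pi)\prod_{i=1}^kF_i^*(y_{\pi(i)}),$$
where $\epsilon=1$ if $j\le h_0$, and $\epsilon=\operatorname{sgn}$ otherwise.

Regard the last sum as a polynomial in $y_1,\dots,y_k$. If $j\le h_0$, it is symmetric. If $j>h_0$, it is alternating, so it is the Vandermonde product, of degree $\binom k2$, times a symmetric polynomial. Absorb $\prod_iV_{j-1}(y_i)$, and the Vandermonde product when present, into $V_j$. What remains is symmetric, of degree at most
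$$\frac{\deg F}{k^{j-1}}-\binom k2\max(j-h_0,0).$$

Express it in the elementary symmetric polynomials. On the roots of $\mathsf T_k(y)-z$, the first $k-1$ of these are constant and the $k$th is affine in $z$. The resulting degree in $z$ is at most $1/k$ times the displayed bound. ∎

### 5.3. Proof of Theorem 3

Let $W\le W_h$ be the direct product of the automorphism groups of the $k^{h-h_1}$ cells. Extend $w\in W$ to the sign vertices by
$$(t,s)\mapsto(wt,\chi_t(w)s),$$
and to words letter by letter. For $t$ above height $h_0$, the sign $\chi_t(w)$ equals $\operatorname{sgn}\pi_t(w)$ times the product of $\chi_{t'}(w)$ over the children $t'$. The sign of a full word at $t$ is therefore multiplied by $\chi_t(w)$.

It follows that $w$ extends to an automorphism of the whole graph. This automorphism identifies the process with parameters $x\circ w$, started at $(o,s)$, with the process with parameters $x$, started at $(o,\chi(w)s)$.

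Fix an experiment of length $\ell$. Let $D(x)$ be its probability from $v_+$ minus its probability from $v_-$. The transition probabilities are affine in $x$, so $D$ is a polynomial of degree at most $\ell$. We have just shown that $D(x\circ w)=\chi(w)D(x)$. Hence
$$D(x^*)=\frac1{|W|}\sum_{w\in W}\chi(w)\,D(x^*\circ w).\tag{5.2}$$

Suppose that
$$\ell<\frac{k-1}{2}\,k^h\,(h_1-h_0).\tag{5.3}$$
Every monomial of $D$ then has degree less than $\frac{k-1}{2}k^{h_1}(h_1-h_0)$ in the variables of some cell. Its contribution to (5.2) factors over the cells, and the factor for that cell is zero by Lemma 5.2. Thus $D(x^*)=0$ for every experiment of length $\ell$.

Finally, $k-1=\Omega(d)$ and $k^h=\Omega(m)$. By (5.1), the right side of (5.3) is $\Omega(dm\log_dq)$. Together with Lemma 5.1, this proves the theorem. ∎
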